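# Learning from Arbitrarily Related Tasks: Instance Optimality and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multi-task learning usually assume a form of task similarity and give a worst-case rate under that assumption. We study $T$ linear regression tasks in dimension $p$, with Gaussian covariates and no similarity assumption. Our benchmark is an oracle that knows all inner products between the coefficient vectors. We bound its risk on each task from below by the solution of an explicit fixed-point equation, and we construct a polynomial-time estimator that is told nothing about how the tasks are related. For balanced tasks with bounded signal strength and $T=o(p)$, this estimator attains the oracle's average excess risk, and its prediction error on every task, up to a factor $1+o(1)$. This holds on *every* instance, even when each task has far fewer than $p$ samples. For general $T$, the best achievable ratio to the oracle risk is of order $1+T/p$, and it tends to one only if $T=o(p)$. We also prove a converse to the theory of similar representations: a rotation-equivariant method can have small risk only on tasks that have similar linear representations.

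## 1 Introduction

### 1.1 Multi-task Learning without a Similarity Assumption

Multi-task learning (MTL) fits related prediction problems together, and its theory is organized around hypotheses on what "related" means. Tian, Gu and Feng (2025), hereafter TGF, proposed one of the broadest. Each coefficient vector lies in its own $r$-dimensional subspace, these subspaces are within distance $h$ of a central one, and a few tasks may be outliers. For $T$ diverse, uncontaminated tasks with unit signal strength and $n\gtrsim p$ samples each, their upper and lower bounds on the squared error agree with
$$\Big(\frac{pr}{nT}+\frac rn+h^2\Big)\wedge\frac pn$$
up to powers of $r$ and logarithmic factors.

Two questions remain. Could some other kind of relatedness be more useful than similar representations? And how much can a *given* collection of tasks do for one of its members, when the learner does not know how they are related?

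We answer both in the model
$$y_{t,i}=x_{t,i}^\top\beta_t+\sigma_t\xi_{t,i},\qquad i\in[n_t],\ t\in[T].\tag{1}$$
The variables $x_{t,i}\sim N(0,\Sigma)$ and $\xi_{t,i}\sim N(0,1)$ are all independent, $\Sigma\succ0$, and $\sigma_t>0$. The matrix $B=(\beta_1,\dots,\beta_T)\in\mathbb R^{p\times T}$ is arbitrary.

Measure vectors in the prediction norm $\|v\|_\Sigma^2=v^\top\Sigma v$. Then distances, angles, clusters, rank, the pair $(r,h)$ and the identity of outlying coefficients are all determined by the Gram matrix $B^\top\Sigma B$. An oracle that is given this matrix knows which of these hypotheses hold, and with which parameters. We show that for $T\ll p$ its excess risks are governed by the system
$$e_t=\min_{w\in\mathbb R^T}\Big\{\|\beta_t-Bw\|_\Sigma^2+p\sum_{s=1}^T\frac{\sigma_s^2+e_s}{n_s}\,w_s^2\Big\},\qquad t\in[T],\tag{2}$$
and that one algorithm does as well without the Gram matrix.

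In words, task $s$ supplies a noisy copy of $\beta_s$ with total variance $p(\sigma_s^2+e_s)/n_s$, and task $t$ takes the best linear combination of the copies. The term $e_s$ appears because the unlearned part of $\beta_s$ acts as noise.

### 1.2 Related Works

#### 1.2.1 Models of Task Similarity

**Shared and similar representations.** Du et al. (2021) and Tripuraneni et al. (2021) analyzed an exactly shared subspace. Niu et al. (2024) and Cai et al. (2026) obtained minimax rates for estimating it. Approximate sharing was studied by Chua et al. (2021), Duan and Wang (2023) and TGF. Huang et al. (2025) developed the spectral method of TGF further under contamination.

**Other models.** Distance-based and angle-based similarity are treated by Duan and Wang (2023), Gu et al. (2025) and Tian et al. (2026). In distribution-free classification, Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) showed that adapting to unknown relatedness can be impossible.

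#### 1.2.2 Beyond a Prescribed Similarity Structure

Equation (2) itself is not new. It is the isotropic case of an approximation derived by Ashton and Sollich (2012) for the Bayes error of multi-task Gaussian process regression with a *known* task covariance. They left the case of a learned task covariance for future work. For $T=1$, equation (2) gives the risk of optimally tuned ridge regression, which Dicker (2016) proved to be asymptotically minimax over spheres.

When all tasks share one design matrix, estimating the best linear combination of tasks goes back to Efron and Morris (1972) and Brown and Zidek (1980); see also Solnon et al. (2012). For multiple mean estimation, Blanchard et al. (2024) compete with an oracle that knows the neighbors of each task. They remark that the full Gram matrix appears out of reach when there are many tasks. Model (1) has a further difficulty. The designs differ and may have $n_t\ll p$ rows, so the noisy copies in (2) are not available at the outset.

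| Work | Assumption on the tasks | Type of result |
|---|---|---|
| TGF | Similar representations, diversity | Rates over a class, $n\gtrsim p$ |
| Cai et al. (2026) | Exact, known rank | Minimax rate for the subspace |
| Ashton and Sollich (2012) | Known Gaussian prior | Approximate Bayes risk |
| Dicker (2016) | One task | Exact asymptotic minimax risk |
| This paper | No similarity assumption | Exact asymptotic risk on each instance, attained adaptively, for $T=o(p)$ |

*Table 1. The closest earlier results.*

### 1.3 Our Contributions

(i) We give a polynomial-time algorithm whose risk on each task is essentially $e_t$, plus the cost of one low-dimensional regression (Theorem 1). It needs no rank, similarity level, diversity condition or noise level. The covariance may be unknown and arbitrarily ill-conditioned.

(ii) We prove a finite-sample lower bound with leading constant one, for each task and each fixed Gram matrix (Theorem 2).

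(iii) We deduce that similar representations are necessary for rotation-equivariant MTL (Corollary 3). We also show that the term $\sqrt r\,h$ in TGF's upper bound, which exceeds their lower bound, is unavoidable (Example 4).

(iv) We determine the price of not knowing how the tasks are related. It is of order $1+T/p$, and it is $1+o(1)$ exactly when $T=o(p)$ (Theorem 5).

### 1.4 Notations and Organization

We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $\mathcal A$, the orthogonal projection is $P_{\mathcal A}$, and $\operatorname{dist}_\Sigma(\cdot,\mathcal A)$ is the distance in $\|\cdot\|_\Sigma$. Inequalities between vectors are coordinatewise. The letters $c,C$ denote universal constants that may change from line to line. Put
$$N=\sum_tn_t,\qquad \boldsymbol\sigma^2=(\sigma_t^2)_{t\le T},\qquad \kappa=1+\max_t\|\beta_t\|_\Sigma^2/\sigma_t^2 .$$
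Section 2 gives the algorithm and the upper and lower bounds. Section 3 treats adaptation, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 Multi-task Learning with Arbitrary Task Geometry

### 2.1 Problem Set-up

The excess risk of an estimator $\widehat B$ on task $t$ is $\mathcal R_t(\widehat B,B)=\mathbb E_B\|\widehat\beta_t-\beta_t\|_\Sigma^2$, and its prediction error is $\sigma_t^2+\mathcal R_t$. Let $\mathcal R=T^{-1}\sum_t\mathcal R_t$. Let $[B]$ be the set of matrices with the same Gram matrix as $B$. The oracle risks are
$$\mathcal R_t^*(B)=\inf_{\widehat B}\sup_{B'\in[B]}\mathcal R_t(\widehat B,B'),\qquad \mathcal R^*(B)=\inf_{\widehat B}\sup_{B'\in[B]}\mathcal R(\widehat B,B').$$
The infima range over all estimators, which may use $[B]$, $\Sigma$ and the noise levels.

For $a\in(0,\infty)^T$, define
$$F_t(a)=\min_{w\in\mathbb R^T}\Big\{\|\beta_t-Bw\|_\Sigma^2+\sum_s\frac{a_sw_s^2}{n_s}\Big\}.$$
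For $\lambda>0$, define the vector $e(\lambda)\ge0$ and the *effective dimension* $d(\lambda)$ by
$$e(\lambda)=F\big(\lambda(\boldsymbol\sigma^2+e(\lambda))\big),\qquad d(\lambda)=\sum_t\frac{n_t}{\lambda}\cdot\frac{e_t(\lambda)}{\sigma_t^2+e_t(\lambda)}.\tag{3}$$
Thus $e(p)$ solves (2). Lemma 6 shows that $e(\lambda)$ is unique and that $d(\lambda)\le\operatorname{rank}(B)\wedge(N/\lambda)$.

We call the tasks *balanced* if $n_t=n$ and $\sigma_t=\sigma$ for all $t$. In that case put
$$\Psi(\lambda)=\min_{0\le r\le p}\Big\{\frac{\sigma^2\lambda r}{nT}+h_r^2\Big\},\qquad h_r^2=\min_{\dim\mathcal A=r}\frac1T\sum_t\operatorname{dist}_\Sigma^2(\beta_t,\mathcal A).$$

### 2.2 Algorithm and Upper Bound

The spectral method of TGF takes an SVD of single-task estimates and refits each task in the resulting subspace. We iterate this idea, using the current fits to build less noisy single-task estimates. Every round reuses the same main block of data, because splitting it across rounds would lose the constant. Below, the Gram–Schmidt procedure returns $0$ for a vector in the span of its predecessors.

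> **Algorithm 1: Iterated spectral method**
>
> **Input:** the data, an accuracy $\eta$, a number of rounds $L$, and an integer $\lambda\ge p$.
>
> **Step 0 (Splitting and whitening).** From task $t$, set aside a whitening block of $\lfloor\eta n_t\rfloor$ samples and $2L$ small blocks of $m_t=\lfloor\eta n_t/(2L)\rfloor$ samples. The other $\bar n_t$ samples form the main block $(X_t,y_t)$. Let $\widehat\Sigma$ be the pooled second-moment matrix of the covariates in the whitening blocks, or $\Sigma$ if it is known. Multiply all covariates by $\widehat\Sigma^{-1/2}$ and append $\lambda-p$ independent $N(0,1)$ coordinates. Set $b_t^0=0$ and $\mathcal H_0=\{0\}$.
>
> **For $\ell=1,\dots,L$:**
>
> **Step 1 (Debiasing).** For each $t$, take an unused small block $(X_t',y_t')$. Apply Gram–Schmidt to $(y_t-X_tb_t^{j-1})_{j\le\ell}$ and to $(y_t'-X_t'b_t^{j-1})_{j\le\ell}$, obtaining $(u_{t,j})$ and $(u_{t,j}')$. With $r_t=y_t'-X_t'b_t^{\ell-1}$, set
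> $$\widehat\rho_t=\frac{\|r_t\|^2}{m_t},\qquad a_{t,j}=\frac{\langle u'_{t,j},r_t\rangle}{\|r_t\|},\qquad \gamma_t=\frac1{\sqrt\lambda}\Big(\sqrt{\frac{\bar n_t}{\widehat\rho_t}}\;b_t^{\ell-1}+X_t^\top\sum_{j\le\ell}a_{t,j}u_{t,j}\Big).$$
>
> **Step 2 (SVD).** Let $\mathcal H_\ell$ be spanned by the left singular vectors of $\Gamma=(\gamma_1,\dots,\gamma_T)$ whose squared singular values exceed $1+\eta$. If $\dim\mathcal H_\ell>\min_tm_t/4$, reset $\mathcal H_\ell=\{0\}$.
>
> **Step 3 (Refitting).** Let $b_t^\ell$ be the least squares fit over $\mathcal H_\ell$ on another unused small block of task $t$.
>
> **Output:** $\widehat\beta_t=\widehat\Sigma^{-1/2}(b_t^L)_{1:p}$ for $t\in[T]$.

Step 1 makes $\gamma_t$ a multiple of $\beta_t$ plus a noise vector, with nearly orthonormal noise vectors across tasks. This explains the threshold in Step 2. One takes $\lambda=p$ when $T\ll p$. Otherwise the appended coordinates make room for $T$ nearly orthogonal noise vectors.

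**Theorem 1 (Upper bound for Algorithm 1).** *There are universal constants $\eta_0,C_0,C>0$ with the following property. Let $0<\eta\le\eta_0$, $L\ge C_0\eta^{-1}\log(\kappa/\eta)$ and $\iota\ge1$. Suppose that*
$$\lambda\ge L^7(T+\iota),\qquad \min_tn_t\ge L^7\big(d(\lambda)+\iota\big),\tag{4}$$
*and that $\Sigma$ is known or $N\ge L^7p$. Then for every $t\in[T]$,*
$$\mathcal R_t(\widehat B,B)\le(1+C\eta)\,e_t\big((1+C\eta)\lambda\big)+L^4\,\frac{\sigma_t^2d(\lambda)}{n_t}+C\kappa\sigma_t^2TLe^{-\iota}.\tag{5}$$

The second term is the cost of the final regression, the analogue of $r/n$. Suppose the sample sizes are equal and $\lambda\ge2L^7(T+\iota)$. Since $d(\lambda)\le nT/\lambda$, condition (4) then holds for every $B$ once $n\ge2L^7\iota$. So $n$ can be far smaller than $p$, $T$ and $\operatorname{rank}(B)$.

Adding tasks never increases $e_t$ (Lemma 6). The leading term is therefore no larger than it would be for task $t$ alone, or after deleting any set of outlier tasks.

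### 2.3 Lower Bound

Let $\overline{\mathcal R}_t$ be the average of $\mathcal R_t(\widehat B,B')$ over $B'=\Sigma^{-1/2}O\Sigma^{1/2}B\in[B]$, where $O$ is a Haar orthogonal matrix.

**Theorem 2 (Lower bound on every instance).** *The following hold for every $B$ and every estimator.*

(i) *If $\eta\in(0,1)$ and $q:=p-\operatorname{rank}(B)\ge32\eta^{-2}\log(4\kappa/\eta)$, then*
$$\overline{\mathcal R}_t\ge(1-\eta)\,e_t\big((1-\eta)q\big)\qquad\text{for all }t\in[T].$$

(ii) *If the tasks are balanced and $p\ge2$, then $T^{-1}\sum_t\overline{\mathcal R}_t\ge\Psi(p)/15$.*

These bounds pass to $\mathcal R_t^*(B)$ and $\mathcal R^*(B)$. Part (i) places no restriction on the sample sizes.

Equation (3) involves $\lambda$ and $n_s$ only through $n_s/\lambda$. Hence, when Theorem 1 applies with $\lambda=p$, increasing each sample size by a factor $1+O(\eta)$ brings the first term of (5) below $1+O(\eta)$ times the original oracle risk $\mathcal R_t^*(B)$. The signal-to-noise ratio enters the conditions only through $\log\kappa$, so nearly noiseless problems are covered.

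### 2.4 Necessity of Similar Representations

In this subsection $\Sigma=I$. Call an estimator *equivariant* if rotating all covariates rotates its output in the same way, in distribution. Examples include ridge, pooled and trace-norm regression, and both algorithms of TGF with ties broken uniformly at random. The risk of such an estimator is constant on $[B]$, so Theorem 2 bounds its risk at $B$ itself.

**Corollary 3 (Small risk forces similar representations).** *Suppose $\operatorname{rank}(B)\le p/2$ and $p\ge256\log(8\kappa)$. If an equivariant estimator has risks $\mathcal R_1,\dots,\mathcal R_T$ at $B$, then there is a subspace $\mathcal A$ with*
$$r:=\dim\mathcal A\le\frac{16}p\sum_t\frac{n_t\mathcal R_t}{\sigma_t^2+\mathcal R_t},\qquad \operatorname{dist}^2(\beta_t,\mathcal A)\le4\mathcal R_t\quad\text{for all }t.$$
*If $r\ge1$, each nonzero $\beta_t$ lies in an $r$-dimensional subspace $\mathcal A_t$ with $\|P_{\mathcal A_t}-P_{\mathcal A}\|\le2\sqrt{\mathcal R_t}/\|\beta_t\|$.*

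For balanced tasks with unit signal and noise, the TGF model thus holds with $pr/(nT)+h^2\le20\max_t\mathcal R_t$, whatever structure the estimator was designed to exploit. Theorem 2(ii) gives the averaged version of this converse with no restriction on $T$ or on the rank.

**Example 4 (The worst task pays $\sqrt r\,h$).** Consider balanced tasks with $\sigma=1$, and let $p\ge(2r+2)\vee710$. Take orthonormal vectors $o_1,\dots,o_{r+1}$ and $h\le r^{-1/2}$. Divide tasks $2,\dots,T$ evenly among the coefficients $o_1,\dots,o_r$, and set
$$\beta_1=\bar o\cos\phi+o_{r+1}\sin\phi,\qquad \bar o=r^{-1/2}\textstyle\sum_{j\le r}o_j,\qquad \sin\phi=\sqrt r\,h.$$
Rotating $\bar o$ onto $\beta_1$ turns $\operatorname{span}(o_1,\dots,o_r)$ into a subspace that contains $\beta_1$ and is at distance $h$ from each of $o_1,\dots,o_r$. Also, the $r$-th singular value of $B/\sqrt T$ is at least $(2r)^{-1/2}$. So every matrix in $[B]$ satisfies TGF's similarity and diversity conditions.

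Keeping only the $o_{r+1}$ coordinate in the definition of $F_1$ gives
$$e_1(\lambda)\ge\min_{w_1}\big\{(1-w_1)^2rh^2+\lambda w_1^2/n\big\}\ge\tfrac12\big(rh^2\wedge\lambda/n\big).$$
Theorem 2(i) with $\eta=1/2$ now yields $\mathcal R_1^*(B)\ge\frac1{16}(rh^2\wedge p/n)$. The factor $\sqrt r$ in front of $h$ can therefore be removed only under further conditions on the tasks.

## 3 Adaptation to Unknown Task Geometry

Consider a sequence of balanced problems with $\sigma=1$ and
$$n\wedge p\to\infty,\qquad \log(nTp)\le(n\wedge p)^{1/3},\qquad nT/p\to\infty.\tag{6}$$
Fix $\zeta>0$ and let $\mathscr B=\{B:\max_t\|\beta_t\|_\Sigma\le\zeta\}$. Since $\mathcal R^*(0)=0$, a comparison with the oracle needs an additive allowance. We use $\varrho=e^{-\sqrt{n\wedge p}}$, which is eventually smaller than every power of $1/(nTp)$. The *price of adaptation* of an estimator is
$$\Lambda(\widehat B)=\sup_{B\in\mathscr B}\frac{\mathcal R(\widehat B,B)}{\mathcal R^*(B)+\varrho}.$$

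**Theorem 5 (Instance optimality and its threshold).** *Assume (6).*

(i) *If $T=o(p)$, then Algorithm 1, tuned using only $(n,p,T)$, has $\Lambda(\widehat B)\le1+o(1)$. Moreover, uniformly in $B\in\mathscr B$ and $t\in[T]$,*
$$\mathcal R^*(B)=\frac{1+o(1)}T\sum_se_s(p)+O(\varrho),$$
$$1+\mathcal R_t(\widehat B,B)\le(1+o(1))\big(1+\mathcal R_t^*(B)\big)=(1+o(1))\big(1+e_t(p)\big).$$

(ii) *For arbitrary $T$, Algorithm 1, tuned using only $(n,p,T,\zeta)$, eventually satisfies*
$$\mathcal R(\widehat B,B)\le C_\zeta\Psi(p+T)+\varrho\quad\text{on }\mathscr B,\qquad \Lambda(\widehat B)\le C_\zeta(1+T/p),$$
*where $C_\zeta$ depends only on $\zeta$.*

(iii) *Every estimator, even one that knows $\Sigma$, has $\Lambda(\widehat B)\ge(1-o(1))(1+T/p)$.*

*If $\Sigma$ is known, (i) and (ii) hold without the condition $nT/p\to\infty$.*

When $T=o(p)$, prior knowledge of the task geometry thus has no first-order value. For $\Sigma=I$, no equivariant method improves on the average risk of Algorithm 1 by a constant factor on any instance, up to the allowance $\varrho$.

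In (ii), $\Psi(p+T)=\min_r\{pr/(nT)+r/n+h_r^2\}$. This is the TGF rate in averaged form, without task diversity or the condition $n\gtrsim p$.

## 4 Discussions

For Gaussian regression with fewer tasks than features, the choice among rotation-invariant similarity models can be avoided. Equation (2) gives the value of the other tasks, and one learned representation delivers it.

Our distributional assumptions are narrower than those of TGF, who allow sub-Gaussian covariates, task-specific covariances and arbitrarily distributed outliers. Here outliers may have any coefficients and occur in any proportion, but they must follow (1). Structure tied to a basis, such as shared sparsity, lies outside our benchmark. We have not optimized the powers of $L$ or tested the algorithm numerically. The exact price of adaptation when $T/p$ has a positive finite limit remains open.

## Appendix A. General Lemmas

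### A.1 Lemmas

**Lemma 6 (The fixed point).** *The map $F$ is nondecreasing, and $F(ca)\le cF(a)$ for $c\ge1$. Equation (3) has a unique nonnegative solution. It is nondecreasing in $\lambda$ and does not increase when tasks are added. Moreover:*

(i) $e_t(\lambda)\le\|\beta_t\|_\Sigma^2\le\kappa(1+N/\lambda)e_t(\lambda)$ *and* $d(\lambda)\le\operatorname{rank}(B)\wedge(N/\lambda)$.

(ii) $e(c\lambda)\le c^\kappa e(\lambda)$ *for* $c\ge1$.

(iii) *Some subspace $\mathcal A$ has $\dim\mathcal A\le2d(\lambda)$ and $\operatorname{dist}_\Sigma^2(\beta_t,\mathcal A)\le2e_t(\lambda)$ for all $t$.*

(iv) *For balanced tasks, $T^{-1}\sum_te_t(\lambda)\le\kappa\Psi(\lambda)$.*

**Lemma 7 (Standard Gaussian facts).** *Let $G$ be an $m\times k$ standard Gaussian matrix with $m\ge k$.*

(i) (Vershynin, 2010, Corollary 5.35.) *With probability at least $1-2e^{-\iota}$, all singular values of $G$ are within $\sqrt k+\sqrt{2\iota}$ of $\sqrt m$. In particular, a chi variable with $m$ degrees of freedom satisfies $\mathbb Ee^{c(\chi_m-\sqrt m)^2}\le2$.*

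(ii) (Muirhead, 1982, Section 3.2.) *In the QR decomposition of $G$ with positive diagonal, the triangular factor $K$ has independent entries, with $K_{ii}\sim\chi_{m-i+1}$ and $K_{ij}\sim N(0,1)$ for $i<j$. If $m>k+1$, then $\mathbb E(G^\top G)^{-1}=I/(m-k-1)$.*

**Lemma 8 (Refitting).** *Fix a subspace $\mathcal H$ of dimension $k\le m/4$, where $m\ge32\iota$ and $\iota\ge1$. Let $P$ be the $\Sigma$-orthogonal projection onto $\mathcal H$, and let $D=\|\beta_t-P\beta_t\|_\Sigma^2$. The least squares fit $b$ over $\mathcal H$, on $m$ samples of task $t$, satisfies*
$$\mathbb E\|b-\beta_t\|_\Sigma^2\le D+\frac{2k}m(\sigma_t^2+D).$$
*With probability at least $1-Ce^{-\iota}$, it also satisfies $\|b-P\beta_t\|_\Sigma^2\le C(\sigma_t^2+D)(k+\iota)/m$.*

### A.2 Proofs of Lemmas

**Proof of Lemma 6.** Replacing $\beta_t$ by $\Sigma^{1/2}\beta_t$, assume $\Sigma=I$. The stated properties of $F$, and the bound $F_t\le\|\beta_t\|^2$, follow from its definition. Solving the ridge problem gives
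$$F_t(a)=\beta_t^\top\Big(I+\sum_s\frac{n_s}{a_s}\beta_s\beta_s^\top\Big)^{-1}\beta_t .$$

Iterating $e\mapsto F(\lambda(\boldsymbol\sigma^2+e))$ from $0$ gives a bounded nondecreasing sequence. Its limit $e$ solves (3) and lies below every $e'\ge0$ with $F(\lambda(\boldsymbol\sigma^2+e'))\le e'$. If $e'\ne e$ were another solution, then $c=\max_t(\sigma_t^2+e_t')/(\sigma_t^2+e_t)$ would exceed $1$. This would give $e'\le ce$, hence $\sigma_t^2+e_t'<c(\sigma_t^2+e_t)$ for all $t$, a contradiction.

The comparison property gives monotonicity in $\lambda$. It also gives monotonicity under adding tasks: let $e'$ be the old solution, extended by $\|\beta_t\|^2$ on the new tasks.

Now set
$$M=\sum_s\frac{n_s\beta_s\beta_s^\top}{\lambda(\sigma_s^2+e_s)},\qquad\text{so that}\qquad e_t=\beta_t^\top(I+M)^{-1}\beta_t,\quad d(\lambda)=\operatorname{tr}M(I+M)^{-1}.\tag{7}$$

(i) This follows from (3), (7) and $\|M\|\le\kappa N/\lambda$.

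(ii) Assume $B\ne0$. Let $e'=e(c\lambda)$, and let $g\ge1$ be the maximum of $e_t'/e_t$ over tasks with $\beta_t\neq0$. Put $\pi_t=e_t'/(\sigma_t^2+e_t')\le1-1/\kappa$. By the weighted AM–GM inequality,
$$\frac{\sigma_t^2+e_t}{\sigma_t^2+e_t'}\ge1-\pi_t+\frac{\pi_t}g\ge g^{-\pi_t}\ge g^{-(1-1/\kappa)}.$$
Hence $e'\le cg^{1-1/\kappa}e$, which gives $g\le c^\kappa$.

(iii) Let $\mathcal A$ be spanned by the eigenvectors of $M$ with eigenvalue at least $1$. Each contributes at least $1/2$ to $d(\lambda)$, and $(I+M)^{-1}\succeq P_{\mathcal A^\perp}/2$.

(iv) Let $s_1\ge\dots\ge s_p\ge0$ be the singular values of $B$, padded with zeros. The Eckart–Young theorem gives
$$T\Psi(\lambda)=\sum_{i\le p}\big(s_i^2\wedge\sigma^2\lambda/n\big).\tag{8}$$
By (i), $e(\lambda)\le F(\lambda\kappa\boldsymbol\sigma^2)\le\kappa F(\lambda\boldsymbol\sigma^2)$. Finally, $\sum_tF_t(\lambda\boldsymbol\sigma^2)=\sum_is_i^2/(1+ns_i^2/(\lambda\sigma^2))\le T\Psi(\lambda)$. ∎

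**Proof of Lemma 8.** The residual $y-x^\top P\beta_t$ is $N(0,\sigma_t^2+D)$ and is independent of $(x^\top v)_{v\in\mathcal H}$. In a $\Sigma$-orthonormal basis of $\mathcal H$, therefore,
$$b-P\beta_t=\sqrt{\sigma_t^2+D}\,(G^\top G)^{-1}G^\top\xi,$$
with $G$ and $\xi$ independent and standard Gaussian. Lemma 7(ii) and the Pythagorean theorem give the first claim. For the second, Lemma 7(i) bounds the smallest singular value of $G$ below by $\sqrt m/4$. It also bounds the squared norm of the projection of $\xi$ onto the column space of $G$ by $C(k+\iota)$. ∎

## Appendix B. Proofs for the Upper Bound

Condition on the whitening blocks and use the coordinates produced by Step 0. We keep the symbols $\Sigma$ and $\beta_t\in\mathbb R^\lambda$ for the transformed covariance and coefficients. The Gram matrix is unchanged, and deleting the appended coordinates cannot increase the loss. It therefore suffices to bound $\mathbb E\|b_t^L-\beta_t\|_\Sigma^2$.

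Let $\xi_t$ be the noise vector of the main block, and put
$$Z_t=(X_t\Sigma^{-1/2},\ \xi_t),\qquad \Delta_{t,j}=\big(\Sigma^{1/2}(\beta_t-b_t^{j-1}),\ \sigma_t\big)\in\mathbb R^{\lambda+1}.$$
Then $Z_t$ is standard Gaussian and $y_t-X_tb_t^{j-1}=Z_t\Delta_{t,j}$. Let $(v_{t,j})_j$ be the Gram–Schmidt sequence of $(\Delta_{t,j})_j$. Call $(t,j)$ *active* if $v_{t,j}\ne0$.

### B.1 Lemmas

The first lemma uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Orthogonalized iterations appear in Montanari and Wu (2022), and finite-sample representations by independent Gaussian vectors appear in Li and Wei (2022).

**Lemma 9 (Reusing the main block).** *On an enlarged probability space there are i.i.d. vectors $g_{t,j}\sim N(0,I_{\lambda+1})$, for $t\le T$ and $j\le L$, such that*
$$Z_t^\top u_{t,j}=\sqrt{\bar n_t}\,v_{t,j}+g_{t,j}+\omega_{t,j}$$
*for active $(t,j)$, and $u_{t,j}=0$ otherwise. With probability at least $1-e^{-\iota}$, the sum of $\|\omega_{t,j}\|^2$ over active pairs is at most $C(TL^2+\iota)$.*

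**Lemma 10 (Thresholding at the noise level).** *Let $\eta\le1/4$ and $\Gamma=Y+E$, where the columns of $Y$ lie in a subspace $\mathcal S$. Suppose*
$$\|P_{\mathcal S}E\|\le\eta/2,\qquad\|E^\top P_{\mathcal S^\perp}E-I\|\le\eta/2.$$
*Let $\mathcal H$ be spanned by the left singular vectors of $\Gamma$ with squared singular value above $1+\eta$. Then:*

(i) $\operatorname{dist}^2(\beta,\mathcal H)\le(1+C\eta)(\|\beta-Yw\|^2+\|w\|^2)$ *for all $\beta\in\mathcal S$ and all $w$.*

(ii) $\dim\mathcal H\le\dim\mathcal K+9\eta^{-1}\|P_{\mathcal K^\perp}Y\|_F^2$ *for every subspace $\mathcal K$.*

### B.2 Proof of Theorem 1

Write $d=d(\lambda)$, $\delta=\eta/100$ and $\tau=\|\Sigma-I\|$. Let $P_\ell$ be the $\Sigma$-orthogonal projection onto $\mathcal H_\ell$. Put $D_{t,\ell}=\|\beta_t-P_\ell\beta_t\|_\Sigma^2$ and $D_\ell=(D_{t,\ell})_t$.

The constants $C$ below do not depend on $C_0$. Since $\eta L\ge C_0$, choosing $C_0$ large makes $CL^i\eta^{-j}\le L^{i+j}$ whenever $j\ge1$. We use this together with (4) and $m_t\ge\eta n_t/(4L)$.

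**Part 1: A good event.** In round $\ell$, let $V_t$ have the active $v_{t,j}$, $j\le\ell$, as columns. Let $Z_t'$ be the analogue of $Z_t$ for the small block used in Step 1, which is independent of $V_t$. Write $Z_t'V_t=U_t'K_t$ for the QR decomposition. Almost surely, the columns of $U_t'$ are the $u'_{t,j}$ with active indices, and the other $u'_{t,j}$ vanish.

Given the earlier rounds, the $K_t$ are independent. Lemma 7 gives $\mathbb E\exp(c\|K_t-\sqrt{m_t}I\|_F^2)\le e^{CL^2}$.

Let $\Pi$ delete the last coordinate, and put $G=\lambda^{-1/2}(\Pi g_{t,j})_{t,j}\in\mathbb R^{\lambda\times TL}$. By Lemmas 7–9, Markov's inequality and a union bound, the following hold with probability at least $1-CTLe^{-\iota}$.

- **(E1)** $\tau^2\le C(p+\iota)/(\eta N)$, and $\tau=0$ if the covariance is known. Hence $\tau\le\delta$ and $\tau^2\le C\lambda/(\eta N)$.
- **(E2)** The singular values of $G$ lie in $[1-\delta,1+\delta]$, $\|P_{\operatorname{col}(B)}G\|\le\delta$, and the bound of Lemma 9 holds.
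- **(E3)** In each round, $\|K_t-\sqrt{m_t}I\|_F\le\delta\sqrt{m_t}$ for all $t$, and $\sum_t\|K_t-\sqrt{m_t}I\|_F^2\le C(TL^2+\iota)$.
- **(E4)** For $\ell<L$ and all $t$, $\|b_t^\ell-P_\ell\beta_t\|_\Sigma^2\le C(\sigma_t^2+D_{t,\ell})(\dim\mathcal H_\ell+\iota)/m_t$.

On this event we prove by induction on $\ell\ge1$ that
$$\dim\mathcal H_\ell\le\frac{74\,\ell d}\eta,\qquad D_\ell\le(1+C_1\eta)F\big(\lambda(\boldsymbol\sigma^2+D_{\ell-1})\big)+C_1\frac{\tau^2}\eta D_{\ell-1},\tag{9}$$
where $C_1$ is universal. Only the dimension bound for $\ell-1$ is needed, and it is trivial for $\ell=1$.

**Part 2: Signal and noise in $\Gamma$.** Fix $\ell$, and abbreviate $b_t=b_t^{\ell-1}$ and $P=P_{\ell-1}$. By (E4) and the induction hypothesis,
$$\|b_t-P\beta_t\|_\Sigma^2\le\alpha(\sigma_t^2+D_{t,\ell-1}),\qquad\alpha=C\eta^{-2}L^{-5}\le\delta.\tag{10}$$
Write $\Delta_{t,\ell}=V_tc_t$, so that $r_t=U_t'K_tc_t$. The active entries of $(a_{t,j})_j$ then form the unit vector $a_t=K_tc_t/\sqrt{m_t\widehat\rho_t}$, and the other entries are zero.

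By (E3), $\sqrt{\widehat\rho_t}/\|c_t\|\in[1-\delta,1+\delta]$. Since $\|c_t\|^2=\sigma_t^2+D_{t,\ell-1}+\|b_t-P\beta_t\|_\Sigma^2$, we get
$$1-\eta\le\frac{\widehat\rho_t}{\sigma_t^2+D_{t,\ell-1}}\le1+\eta,\qquad \Big\|V_ta_t-\frac{\Delta_{t,\ell}}{\sqrt{\widehat\rho_t}}\Big\|\le\frac{2\|K_t-\sqrt{m_t}I\|_F}{\sqrt{m_t}}.\tag{11}$$
Lemma 9, (E2), (E3) and $\bar n_t/m_t\le4L/\eta$ now give
$$Z_t^\top\sum_ja_{t,j}u_{t,j}=\sqrt{\frac{\bar n_t}{\widehat\rho_t}}\,\Delta_{t,\ell}+\sum_ja_{t,j}g_{t,j}+f_t,\qquad\sum_t\|f_t\|^2\le\frac{CL}\eta(TL^2+\iota)\le\delta^2\lambda .$$

Put $\mu_t=\sqrt{\bar n_t/(\lambda\widehat\rho_t)}$ and $J=I+(\Sigma-I)(I-P)$, so that $\|J-I\|\le2\tau$. We have $X_t^\top=\Sigma^{1/2}\Pi Z_t^\top$ and
$$b_t+\Sigma(\beta_t-b_t)=J\beta_t+(\Sigma-I)(P\beta_t-b_t).$$
Hence $\Gamma=Y+E$, where $Y=JB\operatorname{diag}(\mu)$ and the $t$-th column of $E$ is
$$\lambda^{-1/2}\Sigma^{1/2}\Pi\Big(\sum_ja_{t,j}g_{t,j}+f_t\Big)+\mu_t(\Sigma-I)(P\beta_t-b_t).$$
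By (10), (11) and (E1), the squared norms of the last terms sum to at most $C\tau^2\alpha N/\lambda\le C\alpha/\eta\le\delta^2$.

Let $A\in\mathbb R^{TL\times T}$ be block diagonal with blocks $(a_{t,j})_j$, padded with zeros. Its columns are orthonormal, however they depend on $G$. We have shown that $\|E-GA\|\le5\delta$. So by (E2), the singular values of $E$ lie in $[1-6\delta,1+6\delta]$.

Let $\mathcal S=J\operatorname{col}(B)$. A unit vector of $\mathcal S$ has the form $Jv$, with $v\in\operatorname{col}(B)$ and $\|v\|\le(1-2\delta)^{-1}$. By (E2), $\|G^\top Jv\|\le4\delta$. Consequently
$$\|P_{\mathcal S}E\|\le9\delta,\qquad\|E^\top P_{\mathcal S^\perp}E-I\|\le30\delta,$$
and Lemma 10 applies.

**Part 3: Proof of (9).** Take $\mathcal A$ from Lemma 6(iii), and let $\mathcal K=J(\mathcal H_{\ell-1}+\mathcal A)$. By (11),
$$\|P_{\mathcal K^\perp}Y\|_F^2\le4\sum_t\frac{n_t}\lambda\cdot\frac{D_{t,\ell-1}\wedge2e_t(\lambda)}{\sigma_t^2+D_{t,\ell-1}}\le8d .$$
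Lemma 10(ii) gives $\dim\mathcal H_\ell\le\dim\mathcal H_{\ell-1}+2d+72d/\eta$. This proves the dimension bound. By (4), it also shows that no reset occurs.

Next, (11) and $\bar n_s\ge(1-2\eta)n_s$ give $\mu_s^{-2}\le(1+C\eta)\lambda(\sigma_s^2+D_{s,\ell-1})/n_s$. Lemma 10(i), applied with the weights $w_s/\mu_s$, yields
$$\operatorname{dist}^2(J\beta_t,\mathcal H_\ell)\le(1+C\eta)F_t\big(\lambda(\boldsymbol\sigma^2+D_{\ell-1})\big).$$
Also $\|J\beta_t-\beta_t\|^2\le2\tau^2D_{t,\ell-1}$. The triangle inequality and $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$ complete the proof of (9).

**Part 4: Convergence.** Let $C_2=4C_1+2$ and assume $C_2\eta\le1$. Put $e^*=e((1+C_2\eta)\lambda)$.

Lemma 6(i) gives $\boldsymbol\sigma^2+D_0\le\kappa\boldsymbol\sigma^2$ and $D_0\le\kappa(1+N/\lambda)e^*$. Together with (9) and (E1), these give $D_1\le C\kappa\eta^{-2}e^*$.

Suppose $D_{\ell-1}\le ge^*$ for some $g\ge1+C_2\eta$. Then $\boldsymbol\sigma^2+D_{\ell-1}\le g(\boldsymbol\sigma^2+e^*)$. By (9), Lemma 6 and $\tau\le\eta$,
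$$D_\ell\le\Big(\frac{1+C_1\eta}{1+C_2\eta}+C_1\eta\Big)ge^*\le(1-\eta)ge^*.$$
Iterating, and using the lower bound on $L$,
$$D_L\le\max\{1+C_2\eta,\ C\kappa\eta^{-2}(1-\eta)^{L-1}\}\,e^*=(1+C_2\eta)e^*.$$

Finally, condition on everything except the last refitting blocks, and apply Lemma 8. On the good event, $2\dim\mathcal H_L/m_t\le L^4d/n_t\le\eta$. The conditional risk is then at most $(1+C\eta)e_t^*+L^4\sigma_t^2d/n_t$. Off this event, the reset rule and $D_{t,L}\le\|\beta_t\|_\Sigma^2$ bound it by $2\kappa\sigma_t^2$. This proves (5). ∎

### B.3 Proofs of Lemmas

**Proof of Lemma 9.** We reveal information round by round, and task by task within a round. The small blocks of a round are revealed at its end.

Drop the index $t$. Before step $j$, let $\mathcal V=\operatorname{span}(v_1,\dots,v_{j-1})$ and $\mathcal U=Z\mathcal V=\operatorname{span}(u_1,\dots,u_{j-1})$. We maintain two properties:

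- For every task, $ZP_{\mathcal V}$ and $P_{\mathcal U}Z$ have been revealed.
- The remaining parts $P_{\mathcal U^\perp}ZP_{\mathcal V^\perp}$ are conditionally standard Gaussian on $\mathcal U^\perp\otimes\mathcal V^\perp$. They are independent across tasks and independent of the unused blocks.

The first $j-1$ rounds access the main blocks only through $Z\Delta_i$ and $Z^\top u_i$ with $i<j$. So $v_j$ is determined by the revealed information. If $v_j=0$, then $u_j=0$, and we draw $g_j$ independently.

Otherwise put $\mathcal V'=\mathcal V\oplus\mathbb Rv_j$ and reveal $P_{\mathcal U^\perp}Zv_j=\chi u_j$. Here $\chi$ is a chi variable with $\bar n-\dim\mathcal U$ degrees of freedom. The matrix $P_{\mathcal U^\perp}ZP_{\mathcal V'^\perp}$ is still conditionally standard Gaussian. Therefore $P_{\mathcal V'^\perp}Z^\top u_j$ is standard Gaussian on $\mathcal V'^\perp$ and independent of the new remaining part. Revealing it restores both properties.

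Draw and reveal an independent standard Gaussian vector $g'$ on $\mathcal V'$, and set $g_j=P_{\mathcal V'^\perp}Z^\top u_j+g'$. Its conditional law is $N(0,I)$, so the vectors $g_{t,j}$ are i.i.d.

Since $u_j\perp Z\mathcal V$, we have $P_{\mathcal V'}Z^\top u_j=\chi v_j$. The identity thus holds with $\omega_j=(\chi-\sqrt{\bar n})v_j-g'$. Both $\mathcal U$ and $\mathcal V'$ have dimension at most $L$, so Lemma 7(i) gives $\mathbb E[e^{c\|\omega_j\|^2}\mid\text{past}]\le e^{CL}$. Multiply these bounds over the at most $TL$ active steps and apply Markov's inequality. ∎

**Proof of Lemma 10.** Put $\Gamma_1=P_{\mathcal S}\Gamma$ and $\Gamma_2=P_{\mathcal S^\perp}\Gamma=P_{\mathcal S^\perp}E$.

(i) Let $z\perp\mathcal H$ be a unit vector, and write $z=z_1+z_2$ with $z_1\in\mathcal S$ and $z_2\perp\mathcal S$. The vector $v=\Gamma^\top z$ is a combination of right singular vectors with squared singular values at most $1+\eta$. Hence
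$$\|\Gamma_1v\|^2=\|\Gamma v\|^2-\|\Gamma_2v\|^2\le2\eta\|v\|^2 .$$
Let $a=\Gamma_1^\top z_1$. Then $|\langle a,v\rangle|\le\sqrt{2\eta}\|v\|$ and $v-a=\Gamma_2^\top z_2$, so
$$(1+\eta)\|z_2\|^2\ge\|v-a\|^2\ge\|a\|^2+\|v\|^2-2\sqrt{2\eta}\|v\|\ge\|a\|^2-2\eta .$$
Thus $\|z_1\|^2+\|a\|^2\le1+3\eta$. Since $\|Y^\top z-a\|\le\eta/2$, we obtain $\|z_1\|^2+\|Y^\top z\|^2\le1+C\eta$. Apply the Cauchy–Schwarz inequality to
$$\langle z,\beta\rangle=\langle z_1,\beta-Yw\rangle+\langle Y^\top z,w\rangle,$$
and maximize over $z$.

(ii) We have $\Gamma^\top\Gamma=\Gamma_1^\top\Gamma_1+\Gamma_2^\top\Gamma_2$. By Weyl's inequality, $\Gamma_1$ has at least $\dim\mathcal H$ singular values above $\sqrt{\eta/2}$. So $Y$ has at least that many above $\sqrt{\eta/2}-\eta/2\ge\sqrt\eta/3$. The Eckart–Young theorem gives the claim. ∎

## Appendix C. Proofs for the Lower Bound

By a change of coordinates, assume $\Sigma=I$. Index the pooled samples by $a\in[N]$. A task quantity with subscript $a$ refers to the task of sample $a$. Let $x_0\sim N(0,I_p)$ be an independent test covariate.

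### C.1 Lemmas

The next lemma is an equivariant van Trees inequality, in the spirit of Wahl (2021). We let the infinitesimal rotation depend on the covariates. This is what produces $\sigma_s^2+e_s$, rather than $\sigma_s^2$, in the final bound.

**Lemma 11 (Score inequality).** *Let $\Omega$ be a skew-symmetric $p\times p$ matrix whose entries are polynomials in $x_0,\dots,x_N$, and put*
$$S=\sum_{a=0}^N\operatorname{div}_{x_a}(\Omega x_a)+\sum_{a=1}^N\sigma_a^{-1}\xi_a\,\beta_a^\top\Omega x_a .$$
*If $S\ne0$, then every estimator and every $w\in\mathbb R^T$ satisfy*
$$\int\mathbb E_{OB}\|\widehat Bw-OBw\|^2\,dO\ge\frac{(\mathbb E_B[S\,x_0^\top Bw])^2}{\mathbb E_BS^2}.$$

For the second lemma, let $z_0,\dots,z_N$ be independent $N(0,I_q)$ vectors. Let $\mathcal P_\ell$ be the span of the Hermite polynomials of total degree exactly $\ell$ in their coordinates. We use the same symbol for vectors and matrices with entries in $\mathcal P_\ell$. For these objects, $\|\cdot\|^2$ is the expected sum of squared entries.

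Write $\partial_{aj}=\partial/\partial z_{aj}$. Its adjoint is $\partial_{aj}^*=z_{aj}-\partial_{aj}$. For a $q\times k$ matrix $W$, put $(\operatorname{div}_aW)_i=\sum_j\partial_{aj}W_{ji}$. Given $\psi_1,\dots,\psi_N\in\mathbb R^k$ of norm at most one, and $f=(f_a)_{a\in[N]}$, define
$$(Qf)_{ji}=\sum_{a=1}^N\psi_{ai}\,\partial_{aj}^*f_a,\qquad(PW)_a=\sum_{j=1}^q\partial_{aj}^*(W\psi_a)_j .$$
Both operators raise the degree by one, and
$$z_a^\top W\psi_a=(PW)_a+(Q^*W)_a.\tag{12}$$

**Lemma 12 (Raising operators).** *For $f,W\in\mathcal P_\ell$,*
$$\Big|\,\|Qf\|^2-q\sum_a\|\psi_a\|^2\|f_a\|^2\Big|\le\ell\|f\|^2,\qquad\|PW\|^2\le\sum_a\|W\psi_a\|^2+\ell\|W\|^2,$$
$$\sum_{a=0}^N\|\operatorname{div}_aW\|^2\le(q+\ell)\|W\|^2 .$$

Up to the terms containing $\ell$, these are the relations of free creation operators with matrix coefficients, as in Lehner (1999).

### C.2 Proof of Theorem 2

**Part (i).** Assume $\beta_t\ne0$, since otherwise the bound is trivial. Let $k=\operatorname{rank}(B)$. Choose coordinates in which $\beta_s=(\theta_s,0)$ and $x_a=(u_a,z_a)\in\mathbb R^k\times\mathbb R^q$.

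For a $q\times k$ polynomial matrix $A=A(z_0,\dots,z_N)$, take $\Omega=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}$ in Lemma 11. Then
$$S=\sum_{a\ge1}\sigma_a^{-1}\xi_a\,z_a^\top A\theta_a-\sum_{a\ge0}u_a^\top\operatorname{div}_aA .$$
Given the $z_a$, this is linear in the independent standard Gaussians $\xi_a$ and $u_a$. Therefore
$$\overline{\mathcal R}_t\ge\frac{(\theta_t^\top\mathbb E\operatorname{div}_0A)^2}{\sum_{a\ge0}\|\operatorname{div}_aA\|^2+\sum_{a\ge1}\sigma_a^{-2}\|z_a^\top A\theta_a\|^2}.\tag{13}$$

*Construction of $A$.* Let $\lambda=(1-\eta)q$ and $e=e(\lambda)$. Let $H$ be the restriction to $\mathbb R^k$ of the matrix $(I+M)^{-1}$ in (7). Set
$$\psi_a=\frac{H^{1/2}\theta_a}{\sqrt{\sigma_a^2+e_a}},\qquad\nu_a=\frac{\sigma_a^2}{\sigma_a^2+e_a}\ge\frac1\kappa,\qquad \nu=\operatorname{diag}(\nu_a).$$
By (7), $\|\psi_a\|^2=1-\nu_a$ and $\sum_a\psi_a\psi_a^\top=\lambda(I-H)$.

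Let $m=\lfloor\eta q/8\rfloor\ge\eta q/16$. On $\mathcal P_\ell$ with $\ell\le2m$, Lemma 12 gives
$$\mathcal T:=q\nu+Q^*Q\succeq(q-2m)I,\qquad\|PW\|^2\le(\lambda+2m)\|W\|^2-\lambda\|WH^{1/2}\|^2.\tag{14}$$
Define $W_j\in\mathcal P_{2j-1}$ by
$$W_1=z_0\theta_t^\top H^{1/2},\qquad f_j=\mathcal T^{-1}PW_j,\qquad W_{j+1}=-Qf_j\quad(1\le j<m).$$
Set $W_{m+1}=0$ and $A=\sum_{j\le m}W_jH^{1/2}$. Only $W_1$ contributes to $\mathbb E\operatorname{div}_0A$. So the numerator of (13) is $(qe_t)^2$. Also $\|W_1\|^2=qe_t$.

*The denominator.* Put
$$\alpha_j=\|W_jH^{1/2}\|^2,\qquad c_j=\|\nu^{-1/2}(PW_j+Q^*W_{j+1})\|^2 .$$
Different degrees are orthogonal, and $Q^*W_1=0$ because $W_1$ depends only on $z_0$. By (12) and Lemma 12, the denominator of (13) is at most
$$\sum_{j\le m}\big((q+2m)\alpha_j+c_j\big)\le\frac{q+2m}\lambda\sum_{j\le m}(\lambda\alpha_j+c_j).\tag{15}$$

Let $\vartheta=(\lambda+2m)/(q-2m)\le1-\eta/2$. For $j<m$ we have $PW_j+Q^*W_{j+1}=q\nu f_j$. By (14),
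$$c_j+q\|W_{j+1}\|^2=q\langle f_j,\mathcal Tf_j\rangle\le\frac q{q-2m}\|PW_j\|^2\le q\vartheta\|W_j\|^2-\lambda\alpha_j .$$
In particular, $\|W_{j+1}\|^2\le\vartheta\|W_j\|^2$. For $j=m$, the bound $\nu_a^{-1}\le\kappa$ and (14) give
$$\lambda\alpha_m+c_m\le\kappa(\lambda+2m)\|W_m\|^2\le\kappa q\vartheta^m\|W_1\|^2 .$$
By hypothesis, $\kappa\vartheta^m\le\kappa e^{-\eta^2q/32}\le\eta/4$. Summing the last two displays over $j$ and telescoping,
$$\sum_{j\le m}(\lambda\alpha_j+c_j)\le q(\vartheta+\kappa\vartheta^m)\|W_1\|^2\le(1-\eta/4)\,q^2e_t .$$
Since $q+2m\le(1+\eta/4)q$, the right side of (15) is at most $q^2e_t/(1-\eta)$. Now (13) gives $\overline{\mathcal R}_t\ge(1-\eta)e_t$.

**Part (ii).** Write the SVD as $B=\sum_is_io_iw_i^\top$ with $s_1\ge s_2\ge\cdots$. Complete $(o_i)$ to an orthonormal basis of $\mathbb R^p$, and pad $(s_i)$ with zeros.

Fix $i\le p/2$ with $s_i>0$. Let $z$ be the projection of $x_0$ onto $\operatorname{span}(o_{i+1},\dots,o_p)$, and take $\Omega=o_iz^\top-zo_i^\top$. The divergence part of $S$ is $-(p-i)o_i^\top x_0$. Hence $\mathbb E[Sx_0^\top Bw_i]=-(p-i)s_i$, and
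$$\mathbb ES^2=(p-i)^2+\frac n{\sigma^2}\Big((p-i)s_i^2+\sum_{j>i}s_j^2\Big)\le(p-i)^2\Big(1+\frac{4ns_i^2}{p\sigma^2}\Big).$$
By Lemma 11, the averaged risk in the direction $w_i$ is at least $\frac15(s_i^2\wedge\sigma^2p/n)$. The $w_i$ are orthonormal, so these bounds add. The terms of (8) are nonincreasing and $\lfloor p/2\rfloor\ge p/3$. The total is therefore at least $T\Psi(p)/15$. ∎

### C.3 Proof of Corollary 3

Theorem 2(i) with $\eta=1/2$ gives $e_t(p/4)\le2\mathcal R_t$. Lemma 6(iii) with $\lambda=p/4$ then gives $\mathcal A$.

For the last claim, choose a unit vector $v\in\mathcal A$ with $P_{\mathcal A}\beta_t\in\mathbb Rv$, and let $\mathcal A_t=(\mathcal A\cap v^\perp)\oplus\mathbb R\beta_t$. Then $\|P_{\mathcal A_t}-P_{\mathcal A}\|$ is the sine of the angle between $\beta_t$ and $v$, which equals $\operatorname{dist}(\beta_t,\mathcal A)/\|\beta_t\|$. ∎

### C.4 Proofs of Lemmas

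**Proof of Lemma 11.** Assume the left side is finite. By Jensen's inequality we may take $\widehat B$ to be nonrandomized. Define
$$\Phi(x_0,\dots,x_N,y)=\int(Ox_0)^\top\widehat B(Ox_1,\dots,Ox_N,y)\,w\;dO .$$
This function is invariant under a common rotation of all the $x_a$. Under $B$, the data $(Ox_a,y_a)_a$ have the law corresponding to $OB$. So by Jensen's inequality, the left side is at least $\mathbb E_B(\Phi-x_0^\top Bw)^2$. By the Cauchy–Schwarz inequality, it remains to show that $\mathbb E_B[\Phi S]=0$.

By truncation we may assume that $\Phi$ is bounded. By linearity we may assume that $\Omega=g\Omega_0$, where $g$ is a scalar polynomial and $\Omega_0$ is a constant skew-symmetric matrix. Let $\pi$ be the joint density of $(x,y)$ under $B$. By invariance,
$$\int\Phi(x,y)\,(g\pi)(e^{s\Omega_0}x_0,\dots,e^{s\Omega_0}x_N,y)\,dx\,dy$$
does not depend on $s$. Gaussian decay allows differentiation at $s=0$, which gives
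$$\mathbb E_B\Big[\Phi\Big(\sum_{a\ge0}\langle\nabla_{x_a}g,\Omega_0x_a\rangle+g\sum_{a\ge1}\sigma_a^{-1}\xi_a\beta_a^\top\Omega_0x_a\Big)\Big]=0 .$$
Since $\operatorname{tr}\Omega_0=0$, the expression in parentheses is $S$. ∎

**Proof of Lemma 12.** For scalar $g,g'\in\mathcal P_\ell$, Gaussian integration by parts gives
$$\langle\partial_{aj}^*g,\partial_{bl}^*g'\rangle=\mathbf 1_{(a,j)=(b,l)}\langle g,g'\rangle+\langle\partial_{bl}g,\partial_{aj}g'\rangle,\qquad\sum_{a,j}\|\partial_{aj}g\|^2=\ell\|g\|^2 .$$
Hence
$$\|Qf\|^2=q\sum_a\|\psi_a\|^2\|f_a\|^2+\sum_{a,b,j}\langle\psi_a,\psi_b\rangle\langle\partial_{bj}f_a,\partial_{aj}f_b\rangle .$$
The last sum is at most $\sum_{a,b,j}\|\partial_{bj}f_a\|^2\le\ell\|f\|^2$ in absolute value. This proves the first bound. Similarly,
$$\|(PW)_a\|^2=\|W\psi_a\|^2+\sum_{j,l}\langle\partial_{al}(W\psi_a)_j,\partial_{aj}(W\psi_a)_l\rangle\le\|W\psi_a\|^2+\sum_l\|\partial_{al}W\|^2 .$$
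Summing over $a$ proves the second bound.

For the third, repeat the first calculation with $k=1$, $\psi_a=1$ and $a=0,\dots,N$. The resulting operator from $\mathcal P_{\ell-1}$ to $\mathcal P_\ell$ has squared norm at most $q+\ell$. Its adjoint is $(\operatorname{div}_a)_{a\ge0}$, which we apply to each column of $W$. ∎

## Appendix D. Proof of Theorem 5

Here $\kappa\le1+\zeta^2$. Take $\iota=2\sqrt{n\wedge p}$. By (6), if $L\le n$, the last term of (5) is eventually at most $\varrho$. From (3),
$$\frac{d(\lambda)}n\le\frac T\lambda\Big(1\wedge\frac1T\sum_se_s(\lambda)\Big).\tag{16}$$

**Part (i).** Take $\lambda=p$ and $L=\lceil\eta^{-2}\rceil$. Let $\eta\to0$ so slowly that $L^7(T/p+(n\wedge p)^{-1/2})\to0$. If $\Sigma$ is unknown, also require $L^7p/(nT)\to0$.

By (16), the hypotheses of Theorem 1 eventually hold for all $B\in\mathscr B$. Together with Lemma 6(ii), that theorem gives
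$$\mathcal R_t(\widehat B,B)\le(1+o(1))e_t(p)+o(1)\Big(1\wedge\frac1T\sum_se_s(p)\Big)+\varrho$$
uniformly. The right side is constant on $[B]$. So it also bounds $\mathcal R_t^*(B)$, and its average over $t$ bounds $\mathcal R^*(B)$.

Since $q\ge p-T$, Theorem 2(i) and Lemma 6(ii) give $\overline{\mathcal R}_t\ge(1-o(1))e_t(p)$ uniformly, for every estimator. These two bounds prove all the claims in (i).

**Part (ii).** Take $\eta=\eta_0$, a constant $L$ depending on $\zeta$, and $\lambda=p\vee\lceil2L^7(T+\iota)\rceil\le C_\zeta(p+T)$. By (16), Theorem 1 eventually applies. Averaging (5), and using (16) and Lemma 6(iv), gives
$$\mathcal R(\widehat B,B)\le C_\zeta\Psi(p+T)+\varrho\le C_\zeta(1+T/p)\Psi(p)+\varrho .$$
Here we used $\Psi(c\lambda)\le c\Psi(\lambda)$ for $c\ge1$. Theorem 2(ii) gives $\Psi(p)\le15\mathcal R^*(B)$, which proves (ii).

**Part (iii).** Assume $\Sigma=I$, and fix $\eta\in(0,1/2)$ and $\theta_0=\zeta/2$. Consider the instances
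$$\beta_t=\theta_t(1,\varphi),\qquad|\theta_t-\theta_0|\le\eta\theta_0,\qquad\varphi\in[-\eta/\sqrt p,\ \eta/\sqrt p]^{p-1}.$$
They all belong to $\mathscr B$.

Every $B'\in[B]$ has columns $\|\beta_t\|o$ for a single unit vector $o$. The oracle knows the norms, so it can estimate $o$ by pooled least squares of $y_{t,i}/\|\beta_t\|$ on $x_{t,i}$. By Lemma 7(ii),
$$\mathcal R^*(B)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac p{nT-p-1}.\tag{17}$$

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Give a scalar parameter the cosine-squared prior on an interval of half-width $l$. If the Fisher information is at most $I_0$ there, every estimator has Bayes squared error at least $(I_0+\pi^2/l^2)^{-1}$.

Give all $\theta_t$ and $\varphi_j$ independent priors of this type, and apply the inequality to each one conditionally on the others.

- The first coordinate of $\widehat\beta_t$ estimates $\theta_t$, for which the information is at most $n(1+\eta^2)$.
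- The information for $\varphi_j$ is $n\|\theta\|^2$, where $\|\theta\|^2=\sum_{t\ge1}\theta_t^2\ge T\theta_0^2/4$. With $\widehat\varphi_j=\sum_t\theta_t\widehat\beta_{t,j+1}/\|\theta\|^2$, the Cauchy–Schwarz inequality gives $\sum_t(\widehat\beta_{t,j+1}-\theta_t\varphi_j)^2\ge\|\theta\|^2(\widehat\varphi_j-\varphi_j)^2$.

The prior average of $T\mathcal R(\widehat B,B)$ is therefore at least
$$\frac T{n(1+\eta^2)+\pi^2/(\eta\theta_0)^2}+\frac{p-1}{n+4\pi^2p/(\eta^2\theta_0^2T)}\ge\frac{1-o(1)}{1+\eta^2}\cdot\frac{p+T}n .$$
Compare this with (17), and note that $\varrho=o(p/(nT))$. We obtain
$$\Lambda(\widehat B)\ge(1-o(1))\,\frac{(1-\eta)^2}{(1+\eta)^2(1+\eta^2)}\Big(1+\frac Tp\Big).$$
Since $\eta$ is arbitrary, (iii) follows. ∎
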